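\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\defcitealias{MS25}{MS25}
\defcitealias{Dup26}{D26}
\usepackage[hidelinks]{hyperref}
\usepackage[nameinlink,noabbrev,capitalise]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Take}{\textnormal{\textsc{Take}}}
\title{Envy-Freeness without Communication:\\
Tight Bounds for Jointly Private Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
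\begin{document}
\maketitle

\begin{abstract}
We study how fairly $m$ indivisible goods can be divided among $n$ agents
when each agent's entire valuation must remain private. \citet{MS25} and
\citet{Dup26} showed that complete allocations then have envy of about
$\sqrt{m/n}$ goods. We show that leaving any constant fraction of the goods
unallocated reduces this to a polylogarithmic number, provided that the
allocation is not published. For arbitrary monotone valuations and every
$\alpha\in(0,1]$, we give a mechanism that, with probability $1-1/m$,
allocates a $1-\alpha$ fraction of the goods and is envy-free up to
$O(\alpha^{-1}\log m\log(nm))$ goods. The agents send no messages: each
bundle is determined by its owner's valuation and a lottery. The mechanism is
therefore jointly differentially private with privacy parameter zero. It may
require exponential time, but for additive valuations we obtain the same
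bound in near-linear time.

We also prove a matching lower bound. For $n\ge4$ and
$m\ge\operatorname{poly}(n/\alpha)$, every $(1,1/m)$-jointly private mechanism
needs $\Omega(\alpha^{-1}\log^2m)$ deletions, even for additive values in
$\{0,1,2\}$. In this range, a trusted curator who sees all valuations
improves on no communication by at most a constant factor.
\end{abstract}

\section{Introduction}
An allocation of indivisible goods is \emph{envy-free up to $c$ goods}
(EF$c$) if any envy of one agent for another can be removed by deleting $c$
goods from the envied bundle. For monotone valuations, $c=1$ is always
achievable \citep{LMMS04}. The bundles that achieve it depend strongly on
everyone's preferences, so an agent can learn about the others from what she
receives. Differential privacy \citep{DMNS06} bounds this leakage, and it is
natural to ask how large $c$ must then be.

\citet{MS25} posed this question at two levels. \emph{Entry-level} privacy
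hides one agent's value for one good. At this level, \citet{Dup26} achieves
$c=O(\sqrt n+\varepsilon^{-1}\log^3m)$ for $n$ additive agents and $m$ goods,
and polylogarithmic $c$ when the values come from a small public alphabet.
Sensitive facts about an agent, however, usually affect her values for many
goods, and entry-level privacy does little to hide them. \emph{Row-level}
privacy hides her whole valuation, but its cost is high. The lower bound of
\citet{MS25} and the upper bound of \citet{Dup26} give
$c=\Theta(\sqrt{(m/n)\log n})$ for sufficiently many goods. This is what one
gets by ignoring the valuations and assigning the goods at random.

The standard response to such a barrier in allocation problems is
\emph{joint} differential privacy \citep{KPRU14,HHRRW14}. The allocation is
not published, and an agent's valuation is protected against all the other
agents, even if they pool what they receive. This change alone does not help
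here. If every good is allocated, the other agents recover her bundle as the
complement of theirs. We show that the barrier disappears once a small
fraction of the goods may stay unallocated, and we determine the resulting
tradeoff.

\paragraph{Perfect privacy for monotone valuations.}
Call an allocation \emph{$\alpha$-complete} if at most $\alpha m$ goods are
left over. For arbitrary monotone valuations, we give a mechanism that with
probability $1-\beta$ returns an $\alpha$-complete EF$c$ allocation, where
\[
 c=O\!\left(\frac{\log m}{\alpha}\log\frac{n\log m}{\beta}\right)
\]
(\cref{thm:main}). A lottery offers each good to a random agent and marks
about an $\alpha/2$ fraction of the goods as optional. Each agent decides
which of her optional goods to keep, by a prescribed rule that uses only her
own valuation. Nothing else takes place. What the other agents receive is
thus independent of her valuation, and no trusted party is needed. Each agent
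avoids envying the others although she knows nothing about their valuations.

With $\alpha=2/(n+1)$, no agent envies the set of leftover goods by more than
$c$ goods either (\cref{cor:charity}). This is the usual requirement in fair
division with charity, relaxed by $c$ goods.

\paragraph{Near-linear time for additive valuations.}
The rule for general valuations takes exponential time. For additive
valuations we give an explicit rule that takes $O(m\log m)$ operations per
agent and achieves $c=O(\alpha^{-1}\log m\log(nm/\beta))$
(\cref{thm:additive}). The values may be arbitrary nonnegative reals.

\paragraph{A matching lower bound.}
A jointly private mechanism could do much more than ours. It may collect all
valuations, compute private statistics, and correlate the bundles in a way
that depends on the data. We prove that this gains only a constant factor.
For $n\ge4$, $m\ge\operatorname{poly}(n/\alpha)$, and $\beta=1/m$, the optimal
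number of deletions is
\[
 \Theta\!\left(\frac{\log^2m}{\alpha}\right)
\]
for all privacy parameters $0\le\varepsilon\le1$ and $0\le\delta\le1/m$
(\cref{thm:lower,cor:tight}). The answer is the same for monotone valuations
and for additive valuations with values in $\{0,1,2\}$.

\Cref{tab:results} summarizes the bounds and shows that both changes to the
model are necessary. Our results do not improve the entry-level bounds for
complete, published allocations. They also require the leftover goods to stay
hidden, since together with the other bundles they determine an agent's own.

\begin{table}[H]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
Allocation & Upper bound & Lower bound\\
\midrule
\multicolumn{3}{@{}l}{\textbf{Row-level $\varepsilon$-DP}}\\
Complete & $O(\sqrt{(m/n)\log m})$ (\citetalias{Dup26})
 & $\Omega(\sqrt{(m/n)\log n})$ (\citetalias{MS25})\\
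$\alpha$-complete & $O(\sqrt{(m/n)\log m})$ (\citetalias{Dup26})
 & $\Omega(\sqrt{m/n})$ (\cref{prop:published})\\
\midrule
\multicolumn{3}{@{}l}{\textbf{Row-level joint $\varepsilon$-DP}}\\
Complete & $O(\sqrt{(m/n)\log m})$ (\citetalias{Dup26})
 & $\Omega(\sqrt{(m/n)\log n})$ (\citetalias{MS25})\\
$\alpha$-complete & $O(\alpha^{-1}\log^2m)$ (\cref{thm:main})
 & $\Omega(\alpha^{-1}\log^2m)$ (\cref{thm:lower})\\
Unenvied leftover & $O(n\log^2m)$ (\cref{cor:charity})
 & $\Omega(n\log^2m)$ (\cref{thm:lower})\\
\bottomrule
\end{tabular}
\caption{Deletion bounds for $n\ge4$, $\alpha\le1/2$, $\varepsilon\le1$,
failure probability $1/m$, and $m\ge(n/\alpha)^C$ with $C$ a large constant.
In the last two rows, the upper bounds hold for monotone valuations with
$\varepsilon=0$, and the lower bounds also hold under approximate privacy. All
other upper bounds, and all lower bounds, are for additive valuations.}
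\label{tab:results}
\end{table}

\subsection{Technical overview}

\paragraph{Replacing luck by a few goods.}
An agent goes through the goods in order. By accepting or declining optional
goods, she can set her probability of receiving the next good anywhere in a
short interval below $1/n$. Using this freedom greedily does not prevent
envy. If everyone keeps everything, some agent is luckier than another by
about $\sqrt{m/n}$ goods.

We therefore declare some histories \emph{legal}, by a rule that is the same
for all agents and has the following property. Whatever one strategy achieves
legally with a small probability, another strategy achieves legally with high
probability, up to $c$ goods. Each agent now aims for the largest value that
she can reach legally with high probability. If another agent's bundle had a
noticeable chance of exceeding this value after any $c$ deletions, she could
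have aimed higher.

\paragraph{Choosing the legal histories.}
We split the interval of probabilities into about $\log m$ levels. Each level
has an account, which is charged when the agent operates at or above that
level, and the budgets halve from one level to the next. The charges depend
on the goods actually received, so good luck uses up budget.

To reproduce an unlikely legal event, the agent simulates the original
strategy conditioned on that event and follows the simulation. Conditioning
changes the probabilities only slightly, but it can overdraw any of the
accounts. She compensates by giving up a few goods at the highest level that
is heavily used. This single sacrifice credits that account and all lower
ones, while the higher accounts have room to spare. Paying for each account
separately would cost another factor of $\log m$.

\paragraph{Additive valuations.}
Here an agent sets her target probability for a good according to the
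logarithm of its normalized value. She then prefers her own targets to
another agent's by a margin that is quadratic in the distance between their
valuations. A feedback rule keeps each bundle close to its targets, as
measured by its owner. The fluctuation that another agent sees is only linear
in the same distance, and the margin absorbs it.

\paragraph{The lower bound.}
We show that an agent who values a sparse random set must receive an
unusually large fraction of it. The basic step compares two identical agents
with a third, who values a small random set $D$ at $1$ rather than $2$. If
the third agent receives unusually many goods of $D$, fairness forces both of
the others to do so too. By privacy, these last two events behave as if they
were independent. One large deviation can force two independent ones only if
the means differ, so goods of value $2$ must be received at a higher rate
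than goods of value $1$.

As a result, each time the valued set shrinks by a factor of three, the
guaranteed fraction grows by a factor $1+\Omega(\log(1/\beta)/c)$. After
$\Omega(\log m)$ steps it exceeds $1/n$, unless $c$ is large. A hybrid
argument then gives a set of which every agent receives more than a $1/n$
fraction.

\subsection{Related work}
The closest works are those of \citet{MS25} and \citet{Dup26}, discussed
above. \citet{HHRRW14} maximize welfare under joint privacy and also hold
back part of the supply. They show that their objective requires many copies
of each good. We have one copy of each good, and we make no claim about
optimal welfare. \citet{KMRR15} study the weaker notion of marginal privacy,
which protects against one observer at a time. Leaving goods unallocated is a
standard way to obtain stronger fairness guarantees \citep{CGH19,CKMS21}, and
\citet{PR20} study the communication complexity of fair division.

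Several of our tools come from elsewhere. The charges have the tangent-line
form of proper scoring rules \citep{Sav71}. That a common scoring rule gives
envy-free \emph{fractional} allocations is known from \citet{FWVP24}. Our
simulation uses the sequential coupling of \citet{Mar86}; see
\citet{EMM20} for an algorithmic treatment of steering a random process into
an unlikely event. The new ingredient is a system of budgets that this
steering preserves. In the additive case, the feedback rule resembles the
self-balancing walk of \citet{ALS21}, and we pass from values to deletions
through the head goods of \citet{MS22}, as does \citet{Dup26}.

\section{Preliminaries}
There are $n\ge2$ agents and $m\ge2$ goods, and $[r]=\{1,\ldots,r\}$. We write
$(x)_+=\max\{x,0\}$, $(x)_-=\max\{-x,0\}$, and $\one_S$ for the indicator
vector of $S$. Logarithms are natural unless a base is shown. Running times
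count arithmetic operations, comparisons, logarithms, and uniform draws.

\subsection{Fairness}
A valuation $v:2^{[m]}\to\mathbb R_{\ge0}$ is \emph{monotone} if
$v(S)\le v(T)$ whenever $S\subseteq T$. We identify an additive valuation with
its vector of item values. Put
\[
 v^{-c}(S)=\min\{v(S\setminus R):|R|\le c\}.
\]
An \emph{allocation} is a tuple $A=(A_1,\ldots,A_n)$ of pairwise disjoint
sets of goods, and its \emph{leftover} is $A_0=[m]\setminus\bigcup_{i\in[n]}A_i$.
It is \emph{$\alpha$-complete} if $|A_0|\le\alpha m$, and it is EF$c$ if
$v_i(A_i)\ge v_i^{-c}(A_j)$ for all $i,j\in[n]$. If this inequality also holds
for $j=0$, the allocation is \emph{EF$c$ with unenvied leftover}.

\subsection{Differential privacy}
A mechanism $\mathcal M$ maps a profile $V=(v_1,\ldots,v_n)$ to a random
allocation. It is \emph{$(\varepsilon,\delta)$-jointly differentially private}
(JDP) if
\[
 \Prob[\mathcal M(V)\in\mathcal E]
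 \le e^\varepsilon\Prob[\mathcal M(V')\in\mathcal E]+\delta
\]
whenever $V$ and $V'$ differ only in the valuation of one agent $i$ and the
event $\mathcal E$ depends only on $(A_j)_{j\in[n]\setminus\{i\}}$. It is
\emph{row-level $\varepsilon$-DP} if the inequality holds for all events, with
$\delta=0$. For mechanisms that always allocate every good,
$(\varepsilon,0)$-JDP and row-level $\varepsilon$-DP coincide.

A mechanism is \emph{silent} if each $A_i$ is a function of $v_i$ and of
randomness drawn independently of the profile. Changing $v_i$ then leaves all
other bundles unchanged, so a silent mechanism is $(0,0)$-JDP.

\subsection{Concentration}
Both upper bounds use the following standard martingale inequality.

\begin{lemma}[Concentration]\label[lemma]{lem:conc}
Let $(\mathcal F_t)$ be a filtration. For $t\in[m]$, let $\xi_t\in\{0,1\}$ be
$\mathcal F_t$-measurable, let $x_t=\E[\xi_t\mid\mathcal F_{t-1}]$, and let
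$a_t\in[-1,1]$ be $\mathcal F_{t-1}$-measurable. For $0<\lambda\le1$ and
$L>0$, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:conc}
 \sum_ta_t(\xi_t-x_t)\le\lambda\sum_ta_t^2x_t+\frac L\lambda .
\end{equation}
If all $a_t\ge0$, each of the following inequalities holds with probability at
least $1-e^{-L}$:
\begin{equation}\label{eq:conc-mult}
 \frac12\sum_ta_tx_t-2L\le\sum_ta_t\xi_t\le2\sum_ta_tx_t+L.
\end{equation}
\end{lemma}
\begin{proof}
Since $e^u\le1+u+u^2$ for $|u|\le1$, the conditional expectation of
$\exp(\lambda a_t(\xi_t-x_t)-\lambda^2a_t^2x_t)$ is at most one. Markov's
inequality for the product gives \eqref{eq:conc}. For \eqref{eq:conc-mult},
use the coefficients $-a_t$ with $\lambda=1/2$, and $a_t$ with $\lambda=1$.
\end{proof}

\section{Envy-freeness for monotone valuations}\label{sec:monotone}
In this section and the next, $0<\alpha\le1$ and $0<\beta<1/2$ are public.

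\begin{theorem}[Silent envy-freeness]\label{thm:main}
There is a silent mechanism that, on every profile of monotone valuations,
returns an $\alpha$-complete EF$c$ allocation with probability at least
$1-\beta$, where
\[
 c=O\!\left(\frac{\log m}{\alpha}\log\frac{n\log m}{\beta}\right).
\]
\end{theorem}

We first describe the lottery and define the legal histories. We then prove
that unlikely legal events can be amplified, and derive the mechanism from
this fact.

\subsection{The lottery}\label{sec:lottery}
Offer each good to a uniformly random agent and mark it \emph{optional} with
probability $\alpha/2$, making all these choices independently. The other
goods are \emph{mandatory}. An agent keeps every mandatory good offered to her
and may keep any of the optional goods offered to her. The bundles are
disjoint, and only optional goods are left over.

By the Chernoff bound, more than $\alpha m$ goods are optional with
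probability at most $e^{-\alpha m/6}$. We may assume that this is at most
$\beta/2$. Otherwise $m=O(\alpha^{-1}\log(1/\beta))$, and letting the agents
keep everything gives a complete EF$m$ allocation, which meets all our upper
bounds.

Set
\[
 p=\frac1n,\qquad p_0=\Bigl(1-\frac\alpha2\Bigr)p.
\]
For a \emph{rate} $x\in[p_0,p]$, an agent performs $\Take(g,x)$ as follows. She
inspects the lottery outcome for $g$. If $g$ is offered to her and optional,
she keeps it with probability $(x-p_0)/(p-p_0)$. The operation returns $1$ if
she receives $g$, whether mandatory or optional, and $0$ otherwise. If she has
not inspected $g$ before, it returns $1$ with conditional probability exactly
$x$. In particular, an additive agent receives in expectation at least a
$1-\alpha/2$ fraction of her proportional share, whatever rates she uses.

\subsection{Strategies and legal paths}
Fix the parameters
\[
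 J=\lceil\log_2m\rceil,\quad \eta=\frac{\alpha}{2J},\quad h=\eta p,\quad
 \beta_0=\frac{\beta}{4n^2},\quad L=\log\frac{8J}{\beta_0},\quad
 K=\frac L\eta,\quad B=10^6K,
\]
and let $c=\lceil13B\rceil$. This has the order stated in \cref{thm:main}.
The levels $q_j=p_0+jh$, $0\le j\le J$, divide $[p_0,p]$ into $J$ equal
intervals. Rates will be taken from the finer grid
$\Gamma=\{p_0+ih/m:0\le i\le Jm\}$.

A \emph{path} is a sequence $\omega=(x_1,\xi_1,\ldots,x_m,\xi_m)$ with
$x_t\in\Gamma$ and $\xi_t\in\{0,1\}$. Its bundle is
$A(\omega)=\{t:\xi_t=1\}$. A \emph{strategy} is a distribution on paths under
which
\[
 \Prob[\xi_t=1\mid x_1,\xi_1,\ldots,x_{t-1},\xi_{t-1},x_t]=x_t
 \qquad\text{for all }t.
\]
An agent can follow any strategy: she draws $x_t$ from its conditional law
given her path so far and sets $\xi_t=\Take(t,x_t)$.

For $j\in[J]$, define
\[
 y_j(x)=\min\Bigl\{1,\frac{(x-q_{j-1})_+}{h}\Bigr\},\qquad
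 \psi_j(x)=\int_{p_0}^xy_j(u)\,du,\qquad
 \phi_j(x,\xi)=\psi_j(x)+y_j(x)(\xi-x).
\]
We view $\phi_j(x,\xi)$ as the charge to account $j$ for a step with rate $x$
and outcome $\xi$. Its mean at rate $x$ is $\psi_j(x)$. Write
\[
 \Phi_j(\omega)=\sum_t\phi_j(x_t,\xi_t),\qquad
 \Psi_j(\omega)=\sum_t\psi_j(x_t),\qquad B_j=2^{J-j}B.
\]
A path is \emph{legal} if $\Phi_j(\omega)\le B_j$ for every $j\in[J]$. The
\emph{idle} strategy, which always uses rate $p_0$, incurs no charges and so
produces only legal paths.

To compare the charges at two rates, we use
\[
 D_j(x',x)=\psi_j(x')-\psi_j(x)-y_j(x)(x'-x).
\]

\begin{lemma}[Comparing charges]\label[lemma]{lem:charges}
For $x,x',\bar x\in[p_0,p]$ and $\xi,\xi'\in\{0,1\}$,
\begin{gather}
 \frac h2\bigl(y_j(x')-y_j(x)\bigr)^2\le D_j(x',x)
 \le\bigl(y_j(x')-y_j(x)\bigr)(x'-x),\label{eq:D-bounds}\\
 D_j(x',x)\le2D_j(\bar x,x)+\frac{(x'-\bar x)^2}{h},\label{eq:D-triangle}\\
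 \phi_j(x',\xi')-\phi_j(x,\xi)
 =D_j(x',x)+\bigl(y_j(x')-y_j(x)\bigr)(\xi'-x')-y_j(x)(\xi-\xi').
 \label{eq:charge-difference}
\end{gather}
\end{lemma}
\begin{proof}
We have $D_j(x',x)=\int_x^{x'}(y_j(u)-y_j(x))\,du$, and $y_j$ is nondecreasing
and $1/h$-Lipschitz. This gives \eqref{eq:D-bounds} and also
$D_j(x',x)\le(x'-x)^2/(2h)$. Next,
\[
 D_j(x',x)=D_j(x',\bar x)+D_j(\bar x,x)
 +\bigl(y_j(\bar x)-y_j(x)\bigr)(x'-\bar x).
\]
By $ab\le ha^2/2+b^2/(2h)$ and \eqref{eq:D-bounds}, the last term is at most
$D_j(\bar x,x)+(x'-\bar x)^2/(2h)$. This proves \eqref{eq:D-triangle}.
Expanding the definitions gives \eqref{eq:charge-difference}.
\end{proof}

\subsection{Amplifying an unlikely legal event}

\begin{lemma}[Amplification]\label[lemma]{lem:amplify}
Let $P$ be a strategy and let $W$ be a set of legal paths with
$P(W)\ge\beta_0$. There is a strategy whose path $\omega'$, with probability at
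least $1-\beta_0$, is legal and satisfies
$|A(\omega)\setminus A(\omega')|\le c$ for some $\omega\in W$.
\end{lemma}

\begin{proof}
\emph{Step 1: fix the highest busy account.}
Since $\psi_j(x)=D_j(x,p_0)$, \eqref{eq:D-bounds} gives
$y_j(x)^2x\le2\psi_j(x)/\eta$ for $x\in[p_0,p]$. Apply \eqref{eq:conc} under
$P$ with coefficients $\pm y_j(x_t)$ and $\lambda=\eta/4$. Except with
probability $2Je^{-L}$,
\begin{equation}\label{eq:typical}
 |\Phi_j-\Psi_j|\le\frac{\Psi_j}2+4K\qquad\text{for all }j.
\end{equation}
Call account $j$ \emph{busy} on a path if $\Psi_j>B_j/4$. Classify the paths in
$W$ that satisfy \eqref{eq:typical} by their largest busy index, using $0$ if
there is none. Some class $W'$, with index $k$, has
\[
 P(W')\ge\frac{\beta_0-2Je^{-L}}{J+1}\ge e^{-L}.
\]
By legality and \eqref{eq:typical}, every path in $W'$ satisfies
\begin{equation}\label{eq:class}
 \Psi_j\le3B_j\ \text{ for all }j,\qquad
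 \Phi_j\le B_j/2\ \text{ for }j>k,\qquad
 \Psi_k>B_k/4\ \text{ if }k\ge1.
\end{equation}

\emph{Step 2: bound the effect of conditioning.}
Let $Q=P(\,\cdot\mid W')$. Along a path in the support of $Q$, put
\[
 \tilde x_t=Q[\xi_t=1\mid x_1,\xi_1,\ldots,x_t],\qquad
 d_t=\tilde x_t-x_t,\qquad
 e_t=\min\Bigl\{\frac{d_t^2}{h},\frac{|d_t|}{\eta}\Bigr\}.
\]
We claim that, with $Q$-probability at least $1-e^{-L}$,
\begin{equation}\label{eq:energy}
 \sum_te_t\le18K.
\end{equation}
Let $H_t=(\sqrt{\tilde x_t}-\sqrt{x_t})^2$. Write $P(\omega)/Q(\omega)$ as a
product of $2m$ ratios of conditional probabilities, one for each coordinate
of $\omega$. By Cauchy--Schwarz, the square root of each ratio has conditional
$Q$-expectation at most one. For the coordinate $\xi_t$, this expectation is
at most
\[
 \sqrt{x_t\tilde x_t}+\sqrt{(1-x_t)(1-\tilde x_t)}\le1-H_t/2\le e^{-H_t/2}.
\]
Hence $\E_Q\bigl[\sqrt{P(\omega)/Q(\omega)}\,e^{\sum_tH_t/2}\bigr]\le1$. On the
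support of $Q$ we have $P(\omega)/Q(\omega)=P(W')\ge e^{-L}$, so Markov's
inequality gives $Q[\sum_tH_t>3L]\le e^{-L}$. Finally,
\[
 H_t\ge\frac{d_t^2}{2(x_t+\tilde x_t)}
 \ge\frac{d_t^2}{6\max\{p,|d_t|\}}=\frac{\eta e_t}{6},
\]
which proves the claim.

\emph{Step 3: define the new strategy.}
The new strategy simulates a path $\omega\sim Q$ and follows it at a slightly
reduced rate. If $k=0$, set $\ell_t=0$. Otherwise set
\[
 \kappa=\frac{B}{100B_k}\le\frac1{100},\qquad
 \ell_t=\kappa\,(x_t-q_{k-1})_+.
\]
At time $t$, draw $x_t$ from its conditional law under $Q$. Obtain $x'_t$ by
clipping $\tilde x_t-\ell_t$ to $[p_0,p]$ and rounding down to $\Gamma$. Then
draw a fresh uniform $U_t\in[0,1]$ and set
\[
 \xi_t=\one_{\{U_t\le\tilde x_t\}},\qquad \xi'_t=\one_{\{U_t\le x'_t\}}.
\]
The path $\omega=(x_t,\xi_t)_t$ has law $Q$, so it lies in $W'$. Given
everything drawn before $U_t$, the bit $\xi'_t$ has mean $x'_t$. By the tower
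property, the law of $\omega'=(x'_t,\xi'_t)_t$ is a strategy.

We record some deterministic bounds. If $k\ge2$, then
$(x-q_{k-1})_+\le\psi_{k-1}(x)$, so \eqref{eq:class} gives
$\sum_t\ell_t\le3\kappa B_{k-1}=6\kappa B_k$. If $k=1$, then
$\sum_t\ell_t\le\kappa m\le\kappa B_1$. Also
$y_k(x)(x-q_{k-1})_+\ge\psi_k(x)$. Therefore
\begin{equation}\label{eq:sacrifice}
 \sum_t\ell_t\le0.06B,\qquad
 G:=\sum_ty_k(x_t)\ell_t\ge\kappa\Psi_k>\frac B{400}\quad\text{if }k\ge1.
\end{equation}

Let $\bar x_t=x_t-\ell_t\in[p_0,p]$, and let $o_t=\bar x_t+d_t-x'_t$ be the
error from clipping and rounding. For every $j$,
\begin{equation}\label{eq:overflow}
 \frac{(x'_t-\bar x_t)^2}{h}\le2e_t+\frac2m,\qquad
 y_j(x_t)(o_t)_-\le2e_t,\qquad
 (o_t)_+\le2e_t+2\psi_J(x_t)+\frac1m.
\end{equation}
The first bound follows from $|x'_t-\bar x_t|\le\min\{|d_t|,p\}+h/m$.

For the second, $o_t<0$ only if $\bar x_t+d_t<p_0$. In that case
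$(o_t)_-\le|d_t|\le p$ and
\[
 |d_t|>\bar x_t-p_0\ge(x_t-p_0)/2\ge hy_j(x_t)/2.
\]
Thus $y_j(x_t)(o_t)_-\le2d_t^2/h=2e_t$.

For the third, $(o_t)_+\le(x_t+d_t-p)_++h/m$. Suppose that $x_t+d_t>p$, so
that the first term is at most $d_t$. If $d_t\ge h/2$, then $d_t\le2e_t$.
Otherwise $x_t>p-h/2$, so $\psi_J(x_t)\ge h/8$ and
$d_t\le d_t^2/h+h/4\le e_t+2\psi_J(x_t)$.

\emph{Step 4: count the missed goods.}
Given everything drawn before $U_t$, the bits $(\xi_t-\xi'_t)_\pm$ have means
$(\ell_t+o_t)_\pm$. By \cref{lem:conc}, each of the following inequalities
fails with probability at most $e^{-L}$:
\begin{align}
 \sum_t(\xi_t-\xi'_t)_+&\le2\sum_t(\ell_t+o_t)_++L,\label{eq:E1}\\
 \sum_ty_j(x_t)(\xi_t-\xi'_t)_+&\ge\frac12\sum_ty_j(x_t)(\ell_t+o_t)_+-2L,
 \label{eq:E2}\\
 \sum_ty_j(x_t)(\xi_t-\xi'_t)_-&\le2\sum_ty_j(x_t)(\ell_t+o_t)_-+L,
 \label{eq:E3}\\
 \sum_t\bigl(y_j(x'_t)-y_j(x_t)\bigr)(\xi'_t-x'_t)
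 &\le\frac12\sum_tD_j(x'_t,x_t)+4K.\label{eq:E4}
\end{align}
The last one uses $\lambda=\eta/4$ and \eqref{eq:D-bounds}. With probability at
least $1-(3J+2)e^{-L}\ge1-\beta_0$, they hold for all $j$, together with
\eqref{eq:energy}. We work on this event from now on.

By \eqref{eq:E1}, \eqref{eq:sacrifice}, \eqref{eq:overflow}, and
$\Psi_J\le3B$,
\[
 |A(\omega)\setminus A(\omega')|\le2(0.06B+36K+6B+1)+L\le13B\le c.
\]

\emph{Step 5: check legality.}
We have $(\ell_t+o_t)_+\ge\ell_t-(o_t)_-$ and $(\ell_t+o_t)_-\le(o_t)_-$, and
$\sum_ty_j(x_t)(o_t)_-\le36K$ by \eqref{eq:overflow}. Subtracting
\eqref{eq:E3} from \eqref{eq:E2} gives
\[
 \sum_ty_j(x_t)(\xi_t-\xi'_t)\ge\frac12\sum_ty_j(x_t)\ell_t-93K.
\]
By \eqref{eq:D-triangle} and \eqref{eq:overflow},
$\sum_tD_j(x'_t,x_t)\le2\sum_tD_j(\bar x_t,x_t)+38K$. Sum
\eqref{eq:charge-difference} over $t$ and insert these two bounds and
\eqref{eq:E4}:
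\begin{equation}\label{eq:final-charge}
 \Phi_j(\omega')-\Phi_j(\omega)
 \le3\sum_tD_j(\bar x_t,x_t)-\frac12\sum_ty_j(x_t)\ell_t+154K.
\end{equation}
By \eqref{eq:D-bounds},
$D_j(\bar x_t,x_t)\le(y_j(x_t)-y_j(\bar x_t))\ell_t\le\ell_t$.

If $j>k$, the right side of \eqref{eq:final-charge} is at most
$0.18B+154K\le B_j/2$. Since $\Phi_j(\omega)\le B_j/2$, we get
$\Phi_j(\omega')\le B_j$.

Now let $j\le k$. Then $y_j(x_t)-y_j(\bar x_t)\le\kappa y_k(x_t)$. Indeed, for
$j<k$ the difference is zero, because $\ell_t>0$ implies
$x_t,\bar x_t\ge q_{k-1}$. For $j=k$ we have
$y_k(\bar x_t)\ge(1-\kappa)y_k(x_t)$. Since also $y_j\ge y_k$, the right side
of \eqref{eq:final-charge} is at most
\[
 \Bigl(3\kappa-\frac12\Bigr)G+154K\le-\frac{0.47B}{400}+154K<0.
\]
Thus $\Phi_j(\omega')\le\Phi_j(\omega)\le B_j$, and $\omega'$ is legal.
\end{proof}

\subsection{The allocation mechanism}
For a valuation $v$, call a number $\theta$ \emph{attainable} if under some
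strategy, with probability at least $1-\beta_0$, the path $\omega$ is legal and
$v(A(\omega))\ge\theta$. The idle strategy shows that $v(\varnothing)$ is
attainable. Let $\theta(v)$ be the largest attainable number in the finite
range of $v$.

\begin{algorithm}[H]
\caption{The rule of one agent, for monotone valuations}
\label[algorithm]{alg:monotone}
\small
\begin{algorithmic}[1]
\Require The agent's own valuation $v$; public $n,m,\alpha,\beta$.
\State Without inspecting the lottery, compute $\theta(v)$ and a strategy that attains it.
\For{$t=1,\ldots,m$}
 \State Draw $x_t$ according to this strategy and set $\xi_t\gets\Take(t,x_t)$.
\EndFor
\State \Return $\{t:\xi_t=1\}$.
\end{algorithmic}
\end{algorithm}

The first line can be carried out in $m^{O(m)}$ operations, by backward
induction on the tree of paths for each value in the range of $v$. It uses
only the agent's ranking of the bundles.

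\begin{proof}[Proof of \cref{thm:main}]
Every agent runs \cref{alg:monotone}, so the mechanism is silent. We claim
that for every monotone $v$ and \emph{every} strategy $P$,
\begin{equation}\label{eq:no-better}
 P\bigl[\omega\text{ is legal and }v^{-c}(A(\omega))>\theta(v)\bigr]<\beta_0.
\end{equation}
Otherwise, apply \cref{lem:amplify} to this event. With probability at least
$1-\beta_0$, the new strategy gives a legal path $\omega'$ such that, for some
$\omega$ in the event,
\[
 v(A(\omega'))\ge v(A(\omega)\cap A(\omega'))\ge v^{-c}(A(\omega))>\theta(v).
\]
The next larger number in the range of $v$ is then attainable, a
contradiction.

Except with probability $n\beta_0$, every agent $i$ has a legal path and
$v_i(A_i)\ge\theta(v_i)$. Apply \eqref{eq:no-better} to $v_i$ and the strategy
of agent $j$, for all $i\ne j$. Except with total probability $n^2\beta_0$,
\[
 v_i(A_i)\ge\theta(v_i)\ge v_i^{-c}(A_j)\qquad\text{for all }i\ne j.
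\]
This union bound uses only the law of each path separately, so the dependence
between the agents' paths does not matter. The allocation is
$\alpha$-complete except with probability $\beta/2$, and the total failure
probability is at most $3\beta/4$.
\end{proof}

\begin{corollary}[Unenvied leftover]\label[corollary]{cor:charity}
For monotone valuations, a silent mechanism achieves EF$c$ with unenvied
leftover with probability at least $1-\beta$, where
$c=O\bigl(n\log m\log\frac{n\log m}{\beta}\bigr)$.
\end{corollary}
\begin{proof}
Take $\alpha=2/(n+1)$, so that $p_0=\alpha/2$. The set of all optional goods
then has the same law as the bundle of the idle strategy, and it contains
$A_0$. By \eqref{eq:no-better} and monotonicity,
$v_i^{-c}(A_0)\le\theta(v_i)$ for all $i$, except with probability
$n\beta_0\le\beta/4$.
\end{proof}

\section{Near-linear time for additive valuations}\label{sec:additive}

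\begin{theorem}[Efficient silent envy-freeness]\label{thm:additive}
For nonnegative additive valuations, a silent mechanism returns an
$\alpha$-complete EF$c$ allocation with probability at least $1-\beta$, where
$c=O\bigl(\alpha^{-1}\log m\log(nm/\beta)\bigr)$. Each agent performs
$O(m\log m)$ operations.
\end{theorem}

We keep the lottery of \cref{sec:lottery} and choose new parameters:
\[
 L=\log\frac{8n^2m}{\beta},\quad w=\frac{\alpha p}{6},\quad
 h=\frac{w}{\log(2m^2)},\quad \nu=\frac{\alpha^2p}{144L},\quad
 E=1+\frac{96L}{\alpha}+\frac{32pL}{h}.
\]
Let $r=\lceil8nE\rceil$ and $c=\lceil17E\rceil$. If $m\le r$, the agents keep
everything. By \eqref{eq:conc-mult}, all bundles then have at most
$2rp+L\le c$ goods, except with probability $ne^{-L}$. So assume $m>r$.

Agent $i$ sorts the goods by decreasing value. Her first $r$ goods form her
\emph{head} $H_i$, and $\tau_i$ is the smallest value in it. Set $u_i(g)=1$ on
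$H_i$. Outside $H_i$, set $u_i(g)=v_i(g)/\tau_i$, or zero if $\tau_i=0$. Her
\emph{target rates} are
\[
 z_i(g)=p_0+w+h\log\frac{2m^2a_i(g)}{\norm{a_i}_1},
 \qquad\text{where }a_i(g)=u_i(g)+\frac1m\in\Bigl[\frac1m,2\Bigr].
\]
Since $p-p_0=3w$, they lie in $[p_0+w,p-w]$.

\begin{algorithm}[H]
\caption{The rule of agent $i$, for additive valuations}
\label[algorithm]{alg:additive}
\small
\begin{algorithmic}[1]
\Require The goods $g_1,\ldots,g_m$ in her sorted order; her targets $z_i$.
\State $s_0\gets0$.
\For{$t=1,\ldots,m$}
 \State Obtain $x_t$ by clipping $z_i(g_t)-\nu s_{t-1}$ to $[p_0,p]$.
 \State $\xi_t\gets\Take(g_t,x_t)$; \ $s_t\gets s_{t-1}+\xi_t-z_i(g_t)$.
\EndFor
\State \Return $A_i=\{g_t:\xi_t=1\}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Tracking the targets]\label[lemma]{lem:tracking}
Fix an agent $i$ and at most $n$ vectors $f\in[-2,2]^m$. Except with
probability $(2m+n)e^{-L}$, each of these vectors satisfies
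\[
 f\cdot(\one_{A_i}-z_i)\le\frac h8\norm f_2^2+\frac{32pL}{h},
\]
and $|b\cdot(\one_{A_i}-z_i)|\le48L/\alpha$ for every $b\in[0,2]^m$ that is
nonincreasing along her order.
\end{lemma}
\begin{proof}
Index the goods in her order. Put $\zeta_t=\xi_t-x_t$ and
$\hat s_t=\sum_{l\le t}(1-\nu)^{t-l}\zeta_l$. By \eqref{eq:conc} with
$\lambda=\alpha/12$, except with probability $2me^{-L}$,
\[
 |\hat s_t|\le\frac{\lambda p}{\nu}+\frac L\lambda=\frac{24L}{\alpha}=\frac w\nu
 \qquad\text{for all }t.
\]
A step without clipping has $s_t=(1-\nu)s_{t-1}+\zeta_t$. By induction, on this
event no clipping occurs and $s_t=\hat s_t$ for all $t$. Summation by parts
gives $|b\cdot(\one_{A_i}-z_i)|\le2\max_t|s_t|$, which is the second claim.

On the same event, $\xi_t-z_i(g_t)=\zeta_t-\nu\hat s_{t-1}$, so
\[
 f\cdot(\one_{A_i}-z_i)=\sum_t\tilde f_t\zeta_t,\qquad
 \tilde f_t=f_t-\sum_{l>t}\nu(1-\nu)^{l-t-1}f_l.
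\]
The geometric weights sum to at most one, so $\|\tilde f\|_2\le2\norm f_2$ and
$\|\tilde f\|_\infty\le4$. Applying \eqref{eq:conc} to $\tilde f/4$ with
$\lambda=h/(8p)$ gives the first claim.
\end{proof}

\begin{proof}[Proof of \cref{thm:additive}]
\Cref{alg:additive} is silent, and sorting dominates its running time. Fix
$i\ne j$. Let $a=a_i$ and $b=a_j\norm{a_i}_1/\norm{a_j}_1$, and put
$\bar b_g=\min\{b_g,2\}$ and $f=a-\bar b$. Using $\log x\ge2(1-x^{-1/2})$ and
$\norm a_1=\norm b_1$,
\[
 a\cdot(z_i-z_j)=h\sum_ga_g\log\frac{a_g}{b_g}
 \ge h\sum_g\bigl(\sqrt{a_g}-\sqrt{b_g}\bigr)^2
 \ge h\sum_g\Bigl(\sqrt{a_g}-\sqrt{\bar b_g}\Bigr)^2\ge\frac h8\norm f_2^2.
\]
The vector $a$ is nonincreasing along the order of $i$, and $\bar b$ along the
order of $j$. \Cref{lem:tracking} for these two agents gives
\[
 a(A_j)=a\cdot z_j+(\bar b+f)\cdot(\one_{A_j}-z_j)
 \le a\cdot z_i+\frac{48L}{\alpha}+\frac{32pL}{h}\le a(A_i)+E-1.
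\]
Hence $u_i(A_j)\le u_i(A_i)+E$.

The set $A_j\cap H_i$ contains all mandatory goods of $H_i$ offered to $j$, and
only goods offered to $j$. By \eqref{eq:conc-mult}, except with probability
$2e^{-L}$,
\[
 E\le rp_0/2-2L\le|A_j\cap H_i|\le2rp+L\le c.
\]
It follows that
\[
 v_i(A_i)\ge\tau_iu_i(A_i)\ge\tau_i\bigl(u_i(A_j)-|A_j\cap H_i|\bigr)
 =v_i(A_j\setminus H_i)\ge v_i^{-c}(A_j).
\]
Over all agents and pairs, the failure probability is at most
$(2nm+3n^2)e^{-L}\le\beta/2$. The allocation is $\alpha$-complete except with
probability $\beta/2$.
\end{proof}

\section{Lower bound}\label{sec:lower}
The lower bound needs only a weak consequence of completeness. Call an
allocation \emph{$(\alpha,c)$-acceptable} if it is EF$c$ and every agent who
values each good at $1$ receives at least $(1-\alpha)m/n-c$ goods. Comparing
such an agent with a largest bundle shows that every $\alpha$-complete EF$c$
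allocation is $(\alpha,c)$-acceptable. Likewise, an EF$c$ allocation with
unenvied leftover is $(1/(n+1),c)$-acceptable.

\begin{theorem}[Lower bound under joint privacy]\label{thm:lower}
There is a universal constant $C_1$ such that the following holds. Let
$n\ge4$, $0<\alpha\le1/2$, $0\le\varepsilon\le1$, and
$L=\log(1/(\beta+\delta))$, and suppose that
\[
 C_1\log n\le L\le m^{1/100},\qquad n/\alpha\le m^{1/100}.
\]
If an $(\varepsilon,\delta)$-JDP mechanism returns an $(\alpha,c)$-acceptable
allocation with probability at least $1-\beta$ on every additive profile with
values in $\{0,1,2\}$, then
\[
 c=\Omega\!\left(\frac{L\min\{L,\log m\}}{\alpha}\right).
\]
\end{theorem}

Fix such a mechanism. Choosing $C_1$ large makes $L$ and $m$ as large as we
need, and no implicit constant below depends on $C_1$. The claimed bound then
exceeds $\lceil L\rceil$, and increasing $c$ weakens the hypothesis. We may
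therefore assume $L\le c\le\alpha^{-1}L\log m$. Set
\[
 \Delta=400c,\qquad \mu=\frac{\Delta^2}{L},\qquad
 \gamma=\frac{L}{500\Delta},\qquad \rho_0=\frac{1-3\alpha/2}{n}\ge\frac1{4n}.
\]
These satisfy
\begin{equation}\label{eq:lb-params}
 \gamma\mu=\frac{\Delta}{500},\qquad 400\Delta\le\mu\le m^{0.04},\qquad
 \gamma\rho_0\ge m^{-0.02}.
\end{equation}

Call a probability \emph{negligible} if it is $O(e^{-L})$. The mechanism fails
with negligible probability. By Hoeffding's inequality, a sum of at most $m$
independent variables in $[-2,2]$ is within $m^{0.55}$ of its mean, except
with negligible probability. We also use the inequality of \citet{Slu77}: if
$0<q\le1/4$, $t$ is an integer with $Mq\le t\le M$, and $\mathcal N$ is a
standard normal variable, then
\begin{equation}\label{eq:slud}
 \Prob[\operatorname{Bin}(M,q)\ge t]
 \ge\Prob\Bigl[\mathcal N\ge\frac{t-Mq}{\sqrt{Mq(1-q)}}\Bigr].
\end{equation}
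Privacy enters only through the next lemma. To \emph{mute} an agent is to
replace her valuation by zero.

\begin{lemma}[Transfer]\label[lemma]{lem:transfer}
Let a random object $\Omega$ determine two profiles $V,V'$ that agree outside
a fixed set $I$ of at most three agents. If an event $\mathcal E$ depends only
on $\Omega$ and the bundles of agents outside $I$, then its probabilities on
the two profiles satisfy
$\Prob_V[\mathcal E]\le21(\Prob_{V'}[\mathcal E]+\delta)$.
\end{lemma}
\begin{proof}
Condition on $\Omega$ and change the valuations in $I$ one at a time. This
gives the bound $e^3\Prob_{V'}[\mathcal E\mid\Omega]+(1+e+e^2)\delta$. Now
average over $\Omega$.
\end{proof}

\subsection{Sparse valuations receive a larger fraction}
Fix disjoint sets $Z,F\subseteq[m]$ with
\begin{equation}\label{eq:ZF}
 |Z|\ge m-m^{0.9},\qquad |F|\le m^{0.7}.
\end{equation}
An \emph{$s$-random} subset of $Z$ contains each good of $Z$ independently
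with probability $s$. Let $\mathsf H(s,\rho,\pi)$ be the following statement:
for every agent $k$ and all fixed $\{0,1,2\}$-valued additive valuations of
the other agents, if $S$ is an $s$-random subset of $Z$ and
$v_k=\one_{F\cup S}$, then
\[
 \Prob\bigl[|A_k\cap S|<\rho s|Z|\bigr]\le\pi.
\]
The set $F$ will hold the goods that $k$ shares with other agents in the
final instance. Until then it contributes only a small error.

\begin{lemma}[The initial fraction]\label[lemma]{lem:base}
For $m^{-0.2}\le s\le1$, the statement $\mathsf H(s,\rho_0,O(e^{-L}))$ holds.
\end{lemma}
\begin{proof}
Choose an agent $a\ne k$ and temporarily let her value every good at $1$. If
$k$ is muted, then $A_a$ is independent of $S$. Except with negligible
probability,
\[
 |A_a\cap S|\ge s|A_a\cap Z|-m^{0.55}\ge s(1-\alpha)m/n-O(sm^{0.9}).
\]
By \cref{lem:transfer}, the same holds when $v_k=\one_{F\cup S}$. On that
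profile, EF$c$ gives
\[
 |A_k\cap S|\ge|A_a\cap S|-c-|F|\ge s(1-\alpha)m/n-O(sm^{0.9})\ge\rho_0s|Z|.
\]
A second application of \cref{lem:transfer} restores the valuation of $a$.
\end{proof}

\begin{lemma}[Increasing the fraction]\label[lemma]{lem:step}
Let $m^{-0.2}\le s\le1/3$ and $\rho\ge\rho_0$. Then $\mathsf H(3s,\rho,\pi)$
implies $\mathsf H\bigl(s,(1+\gamma)\rho,O(\pi+e^{-L/3})\bigr)$.
\end{lemma}
\begin{proof}
Put $N=s|Z|\ge m^{0.8}/2$ and $q=\mu/(\rho N)\le m^{-0.7}$. By
\eqref{eq:lb-params}, every error of order $m^{0.7}$ below is smaller than
$\gamma\rho N$. Define $d$ by $d/(s+d/2)=q$. Place each good of $Z$
independently in one of four disjoint sets $S,X,Y,D$, with respective
probabilities
\[
 s,\qquad s-d/2,\qquad s-d/2,\qquad d,
\]
and in none of them otherwise. Their union $T$ is $3s$-random. Since
$\E|D|\le2\mu/\rho\le m^{0.1}$, we have $|D|\le m^{0.7}$ except with negligible
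probability.

Choose three further agents $a,a',b$, and let $V$ be the profile with
\[
 v_k=\one_{F\cup S},\qquad
 v_a=v_{a'}=w:=2\cdot\one_{S\cup X\cup D}+\one_Y,\qquad
 v_b=w':=2\cdot\one_{S\cup X}+\one_{Y\cup D}.
\]
Thus $w-w'=\one_D$. The remaining agents keep their fixed valuations. Let
$\mathcal B$ be the event $|A_k\cap S|<(1+\gamma)\rho N$. It suffices to prove
$\Prob_V[\mathcal B]=O(\pi+e^{-L/3})$, since \cref{lem:transfer} then restores
the valuations of $a,a',b$.

\emph{Step 1: agent $b$ receives enough value.}
Consider the profile in which $v_a=\one_{F\cup T}$ and $k,a',b$ are muted. By
hypothesis, $|A_a\cap T|\ge3\rho N$ except with probability $\pi$. Given $T$
and $A_a$, the values $w(g)$, $g\in T$, are independent with mean at least
$5/3$. Hence $w(A_a)\ge5\rho N-m^{0.7}$ except with probability
$\pi+O(e^{-L})$.

Use \cref{lem:transfer} to give $k,a',b$ their valuations in $V$. On this
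profile, EF$c$ gives $w'(A_b)\ge w(A_a)-|D|-2c$. Use the lemma again to set
$v_a=w$. We conclude that on $V$, except with probability $O(\pi+e^{-L})$,
\begin{equation}\label{eq:b-value}
 2|A_b\cap(S\cup X)|+|A_b\cap(Y\cup D)|\ge5\rho N-O(m^{0.7}).
\end{equation}

\emph{Step 2: on $\mathcal B$, none of $a,a',b$ receives many goods of value two.}
Let $i\in\{a,a',b\}$. Agent $k$'s EF$c$ guarantee gives
$|A_i\cap S|\le|A_k\cap S|+|F|+c$. If $k$ is muted, the profile is determined
by $(S\cup X,Y,D)$. Given these sets and the output, each good of $S\cup X$
lies in $S$ independently with probability at least $1/2$. Thus
$|A_i\cap X|\le|A_i\cap S|+m^{0.7}$ except with negligible probability, and
\cref{lem:transfer} carries this to $V$. Outside an event of negligible
probability, $\mathcal B$ therefore implies
\begin{equation}\label{eq:few-twos}
 \max\{|A_i\cap S|,\ |A_i\cap(X\cup D)|\}\le(1+\gamma)\rho N+O(m^{0.7})
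 \qquad(i=a,a',b).
\end{equation}
Define
\[
 \mathcal E=\mathcal B\cap\bigl\{|A_b\cap(Y\cup D)|\ge(1-5\gamma)\rho N\bigr\}.
\]
By \eqref{eq:b-value} and \eqref{eq:few-twos},
$\Prob_V[\mathcal B]\le\Prob_V[\mathcal E]+O(\pi+e^{-L})$. It remains to bound
$\Prob_V[\mathcal E]$.

\emph{Step 3: one large deviation is not too rare.}
Let $\mathcal T$ be the event $|A_b\cap D|\ge\mu+\Delta$. If $a$ and $a'$ are
muted, the profile is determined by $(S,X,Y\cup D)$. Condition on these sets
and the output. This determines whether $\mathcal E$ occurs, and leaves
$|A_b\cap D|$ with law $\operatorname{Bin}(|A_b\cap(Y\cup D)|,q)$. On
$\mathcal E$, this law dominates $\operatorname{Bin}(M,q)$ for
$M=\lceil(1-5\gamma)\rho N\rceil$, and $\mu-\Delta/100\le Mq\le\mu+1$. By
\eqref{eq:slud} with $t=\lceil\mu+\Delta\rceil$, the conditional probability of
$\mathcal T$ is at least $\Prob[\mathcal N\ge1.03\sqrt L]\ge e^{-0.6L}$.
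Applying \cref{lem:transfer} in both directions gives
\begin{equation}\label{eq:one-deviation}
 \Prob_V[\mathcal E]
 =O\bigl(e^{0.6L}(\Prob_V[\mathcal E\cap\mathcal T]+\delta)\bigr).
\end{equation}

\emph{Step 4: it forces two independent large deviations.}
For $i\in\{a,a'\}$, EF$c$ gives $w(A_i)\ge w(A_b)-2c$ and
$w'(A_b)\ge w'(A_i)-2c$. Their sum is $|A_i\cap D|\ge|A_b\cap D|-4c$. Together
with \eqref{eq:few-twos}, this shows that outside an event of negligible
probability, $\mathcal E\cap\mathcal T$ implies
\begin{equation}\label{eq:two-deviations}
 |A_i\cap(X\cup D)|\le(1+2\gamma)\rho N
 \quad\text{and}\quad|A_i\cap D|\ge\mu+0.99\Delta
 \qquad\text{for both }i=a,a'.
\end{equation}
If $b$ is muted, the profile is determined by $(S,X\cup D,Y)$. Condition on
these sets and the output. Since $A_a$ and $A_{a'}$ are disjoint, the two
counts $|A_i\cap D|$ are independent binomial variables. Under the first
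condition in \eqref{eq:two-deviations}, each has mean at most
$\mu+\Delta/250$. By Bernstein's inequality, each satisfies the second
condition with probability at most
\[
 \exp\Bigl(-\frac{(0.98\Delta)^2}{2\mu+\Delta}\Bigr)\le e^{-0.47L}.
\]
By \cref{lem:transfer}, $\Prob_V[\mathcal E\cap\mathcal T]=O(e^{-0.94L})$. Now
\eqref{eq:one-deviation} gives $\Prob_V[\mathcal E]=O(e^{-L/3})$.
\end{proof}

\subsection{The fractions cannot all be large}
Agents with disjoint sparse valuations could all receive large fractions of
their sets. To force a conflict, we link each agent's set to a common set
through a chain of small blocks. Consecutive blocks differ only in the values
of one other agent.

\begin{proof}[Proof of \cref{thm:lower}]
Let $R=\lfloor\kappa\min\{L,\log m\}\rfloor$ for a small universal constant
$\kappa>0$, and put $\rho^*=(1+\gamma)^R\rho_0$. For
$s\in[m^{-0.2},2m^{-0.2}]$, apply \cref{lem:base} at $3^Rs\le1$ and then
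\cref{lem:step} $R$ times. The failure probability becomes at most
$C^{R+1}e^{-L/3}\le e^{-L/4}$, where $C$ is universal. Hence
$\mathsf H(s,\rho^*,e^{-L/4})$ holds for all $Z,F$ satisfying \eqref{eq:ZF}.

Give each good an independent random \emph{type} $\tau\subseteq[n]$. The agents
in $\tau$ value it at $1$, and the others at $0$. Each singleton type has
probability $\sigma_\tau=m^{-0.2}$. Each set of the form $\{k\}\cup[j]$ with at
least two elements has probability $\sigma_\tau=m^{-0.4}$. The empty type has
the remaining probability $\sigma_\varnothing\ge1/2$. Let $G_\tau$ be the set
of goods of type $\tau$, and put
\[
 f_k(\tau)=\frac{|A_k\cap G_\tau|}{\sigma_\tau m}.
\]

Fix $k$. Condition on the set of goods valued by some other agent, and on
their types. Let $Z$ be the complement of this set, and let $F$ be the part of
the set that $k$ values. Except with negligible probability, \eqref{eq:ZF}
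holds. The other valuations are now fixed, and $G_{\{k\}}$ is an $s$-random
subset of $Z$ with
$s=\sigma_{\{k\}}/(\sigma_{\{k\}}+\sigma_\varnothing)\in[m^{-0.2},2m^{-0.2}]$.
Thus, except with probability $O(e^{-L/4})$,
\begin{equation}\label{eq:private-block}
 f_k(\{k\})\ge(1-m^{-0.1})\rho^*.
\end{equation}

Next let $j\ne k$, $\tau=\{k\}\cup[j-1]$, and $\tau'=\tau\cup\{j\}$. Mute agent
$j$, and condition on the resulting profile and the output. This fixes
$G_\tau\cup G_{\tau'}$, and its goods receive the two types independently,
with probabilities proportional to $\sigma_\tau$ and $\sigma_{\tau'}$. Since
$\sigma_\tau m,\sigma_{\tau'}m\ge m^{0.6}$, Hoeffding's inequality puts both
$f_k(\tau)$ and $f_k(\tau')$ within $m^{-0.05}$ of
\[
 \frac{|A_k\cap(G_\tau\cup G_{\tau'})|}{(\sigma_\tau+\sigma_{\tau'})m}.
\]
By \cref{lem:transfer}, on the original profile and except with negligible
probability,
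\begin{equation}\label{eq:hybrid}
 |f_k(\tau)-f_k(\tau')|\le2m^{-0.05}.
\end{equation}

Since $L\ge C_1\log n$, with positive probability \eqref{eq:private-block} and
\eqref{eq:hybrid} hold for all $k$ and $j$, and also
$|G_{[n]}|\le m^{0.6}+m^{0.55}$. Every chain ends at the type $[n]$, and the
bundles are disjoint. Hence
\[
 n\bigl((1-m^{-0.1})\rho^*-2nm^{-0.05}\bigr)\le\sum_kf_k([n])\le1+m^{-0.05}.
\]
As $n^2/\alpha\le m^{0.02}$, this gives $n\rho^*\le1+\alpha$. Therefore
\[
 1+\gamma R\le(1+\gamma)^R\le\frac{1+\alpha}{1-3\alpha/2}\le1+10\alpha.
\]
Substituting $\gamma=L/(200000\,c)$ yields $c=\Omega(LR/\alpha)$.
\end{proof}

\begin{corollary}[Optimal order under joint privacy]\label[corollary]{cor:tight}
There is a universal constant $C$ such that the following holds. Let $n\ge4$,
$0<\alpha\le1/2$, $m\ge(n/\alpha)^C$, $e^{-m^{1/100}}\le\beta\le1/m$,
$0\le\varepsilon\le1$, and $0\le\delta\le\beta$. The least $c$ for which an
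$(\varepsilon,\delta)$-JDP mechanism returns an $\alpha$-complete EF$c$
allocation with probability at least $1-\beta$ on every profile is
\[
 \Theta\!\left(\frac{\log m\,\log(1/\beta)}{\alpha}\right).
\]
For EF$c$ with unenvied leftover, it is $\Theta(n\log m\log(1/\beta))$. Both
statements hold for monotone and for additive valuations, and silent
mechanisms attain both bounds.
\end{corollary}
\begin{proof}
Here $\log(n\log m/\beta)=O(\log(1/\beta))$, so \cref{thm:main,cor:charity}
give the upper bounds. Also $\log(1/(2\beta))\le L\le\log(1/\beta)$, and in
particular $L\ge\log(m/2)$. For large $C$, \cref{thm:lower} applies both with
the given $\alpha$ and with $1/(n+1)$ in its place.
\end{proof}

Every event to which we applied \cref{lem:transfer} involves at most two
bundles. The lower bound therefore holds even if privacy is required only
against pairs of colluding agents. We do not know whether complete
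allocations with polylogarithmic envy are possible when privacy is required
only against a single agent.

\appendix
\section{Published allocations}
The argument of \citet[Section~3]{MS25} adapts to show that leftover goods do
not help when the allocation is published.

\begin{proposition}\label[proposition]{prop:published}
Let $\varepsilon\le1$. If a row-level $\varepsilon$-DP mechanism returns a
$1/2$-complete EF$c$ allocation with probability at least $0.99$ on every
binary additive profile, then $c\ge\sqrt{m/(32n)}$.
\end{proposition}
\begin{proof}
Run the mechanism on the zero profile, and let $j$ be the first index of a
largest bundle. For some $i\in\{1,2\}$, with probability at least $0.49$ we have
$j\ne i$ and $|A_j|\ge m/(2n)$. Independently draw a uniform
$v\in\{0,1\}^m$. Given such an allocation, $v(A_j)-v(A_i)$ is a nonnegative
constant plus half a sum of $M\ge m/(2n)$ independent signs. By symmetry and
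the Paley--Zygmund inequality, that sum is at least $\sqrt M/2$ with
probability at least $3/32$. Now give agent $i$ the valuation $v$. By privacy,
$v(A_j)-v(A_i)\ge\sqrt{m/(32n)}$ with probability at least
$0.49\cdot\frac3{32}\cdot e^{-1}>0.01$. Some fixed $v$ has this property too,
and each deletion reduces the gap by at most one.
\end{proof}

\section*{Disclosure of AI use}
This paper, including its proofs, was produced by an AI system.

\begin{thebibliography}{99}
\small
\bibitem[Alweiss et~al.(2021)]{ALS21}
R.~Alweiss, Y.~P. Liu, and M.~Sawhney. Discrepancy minimization via a
self-balancing walk. In \emph{STOC}, 2021.

\bibitem[Caragiannis et~al.(2019)]{CGH19}
I.~Caragiannis, N.~Gravin, and X.~Huang. Envy-freeness up to any item with high
Nash welfare: The virtue of donating items. In \emph{EC}, 2019.

\bibitem[Chaudhury et~al.(2021)]{CKMS21}
B.~R. Chaudhury, T.~Kavitha, K.~Mehlhorn, and A.~Sgouritsa. A little charity
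guarantees almost envy-freeness. \emph{SIAM Journal on Computing}, 50(4), 2021.

\bibitem[Dupr\'e la Tour(2026)]{Dup26}
M.~Dupr\'e la Tour. Differentially private multicolor discrepancy and fair
division of indivisible goods. arXiv:2609.15372, 2026.

\bibitem[Dwork et~al.(2006)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to
sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Etesami et~al.(2020)]{EMM20}
O.~Etesami, S.~Mahloujifar, and M.~Mahmoody. Computational concentration of
measure: Optimal bounds, reductions, and more. In \emph{SODA}, 2020.

\bibitem[Freeman et~al.(2024)]{FWVP24}
R.~Freeman, J.~Witkowski, J.~Wortman Vaughan, and D.~M. Pennock. An equivalence
between fair division and wagering mechanisms. \emph{Management Science}, 2024.

\bibitem[Hsu et~al.(2014)]{HHRRW14}
J.~Hsu, Z.~Huang, A.~Roth, T.~Roughgarden, and Z.~S. Wu. Private matchings and
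allocations. In \emph{STOC}, 2014. arXiv:1311.2828.

\bibitem[Kannan et~al.(2015)]{KMRR15}
S.~Kannan, J.~Morgenstern, R.~Rogers, and A.~Roth. Private Pareto optimal
exchange. In \emph{EC}, 2015. arXiv:1407.2641.

\bibitem[Kearns et~al.(2014)]{KPRU14}
M.~Kearns, M.~M. Pai, A.~Roth, and J.~Ullman. Mechanism design in large games:
Incentives and privacy. In \emph{ITCS}, 2014.

\bibitem[Lipton et~al.(2004)]{LMMS04}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair
allocations of indivisible goods. In \emph{EC}, 2004.

\bibitem[Manurangsi and Suksompong(2022)]{MS22}
P.~Manurangsi and W.~Suksompong. Almost envy-freeness for groups: Improved
bounds via discrepancy theory. \emph{Theoretical Computer Science}, 930, 2022.

\bibitem[Manurangsi and Suksompong(2025)]{MS25}
P.~Manurangsi and W.~Suksompong. Differentially private fair division.
\emph{Artificial Intelligence}, 2025. arXiv:2211.12738.

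\bibitem[Marton(1986)]{Mar86}
K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on
Information Theory}, 32(3), 1986.

\bibitem[Plaut and Roughgarden(2020)]{PR20}
B.~Plaut and T.~Roughgarden. Communication complexity of discrete fair
division. \emph{SIAM Journal on Computing}, 49(1), 2020.

\bibitem[Savage(1971)]{Sav71}
L.~J. Savage. Elicitation of personal probabilities and expectations.
\emph{Journal of the American Statistical Association}, 66(336), 1971.

\bibitem[Slud(1977)]{Slu77}
E.~V. Slud. Distribution inequalities for the binomial law. \emph{Annals of
Probability}, 5(3), 1977.
\end{thebibliography}

\end{document}
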